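\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,booktabs,tabularx,mathpazo}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem*{thm*}{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\HS}{HS}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\Ex}{\mathop{\mathbf E}}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\bigO}{\mathcal O}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
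\newcommand{\tran}{^{\mathsf T}}
\newcommand{\proj}[1]{\lvert#1\rangle\!\langle#1\rvert}

\begin{document}

\title{Optimal tomography of Gaussian states\\without representation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen proved that learning an $m$-mode bosonic or fermionic Gaussian state takes $\Theta((m^2+\log(\delta^{-1}))/\eps^2)$ copies, with no dependence on the energy. We give a short proof of this theorem. One argument covers bosons and fermions, pure and mixed states, and arbitrary displacements. It rests on two observations. First, a covariant measurement of a purification, once its outcome is reduced to the original system, is already a measurement on the original system. No purification channel has to be built, and non-compactness is no obstacle. Second, the accuracy of this measurement is determined, up to constants, by the one- and two-particle sectors of Fock space, whose dimension is $\Theta(m^2)$. The proof uses no decomposition into irreducible representations, no dimension formula and no formal degrees.
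\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In quantum state tomography one measures $\rho^{\ot n}$, for an unknown state $\rho$, and reports a classical description of an estimate $\hat\rho$. The error is measured by the trace distance or the purified distance,
\[
T(\rho,\hat\rho)=\tfrac12\norm{\rho-\hat\rho}_1,\qquad
P(\rho,\hat\rho)=\sqrt{1-F(\rho,\hat\rho)^2},\qquad\text{where } F(\rho,\hat\rho)=\norm{\sqrt\rho\sqrt{\hat\rho}}_1 .
\]
One has $T\le P$, with equality for pure states. The \emph{sample complexity} of a class of states is the least $n$ for which some measurement has error at most $\eps$, with probability at least $1-\delta$, on every state in the class. For the class of all states on $\C^d$ it is $\Theta((d^2+\log(\delta^{-1}))/\eps^2)$ \cite{HHJ,OW,PSTW,SSW}.

Gaussian states are the ground and thermal states of quadratic Hamiltonians. They have $\Theta(m^2)$ parameters on $m$ modes, although the Hilbert space has dimension $2^m$ for fermions and is infinite-dimensional for bosons. Chen et al.\ showed that the sample complexity follows the parameter count. The purpose of this paper is to prove their theorem by elementary means.

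\begin{thm*}[Main result; first proved in \cite{CFG}]
Tomography of $m$-mode bosonic or fermionic Gaussian states, with error $\eps$ in purified distance or trace distance and failure probability $\delta$, has sample complexity
\[
n=\Theta\left(\frac{m^2+\log(\delta^{-1})}{\eps^2}\right),
\]
with or without the promise that the state is pure.
\end{thm*}

Since $T\le P$, it is enough to prove the upper bound for mixed states in purified distance (Theorem~\ref{thm:upper}) and the lower bound for pure states in trace distance (Theorem~\ref{thm:lower}). The upper bound holds for all $m\ge1$ and $\eps,\delta\in(0,1)$, with no assumption on energy or first moments. The lower bound carries two conventions that are implicit in \cite{CFG}. The parameters $\eps,\delta$ are at most a constant, for which we allow any number below $1/2$. For fermions we take $m\ge2$, since a single fermionic mode has only two pure Gaussian states (and learning its mixed states is the classical problem of estimating the bias of a coin).

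\subsection{High-level overview and challenges}

Suppose we held $n$ copies of a Gaussian purification of $\rho$. We could apply the Hayashi measurement, whose POVM density is proportional to $\proj{\psi}^{\ot n}$ for pure Gaussian $\psi$, and report the reduced state of the outcome. As in \cite{CFG}, this is the experiment we want to reproduce. There are two things to prove.

\begin{enumerate}
\item \emph{The experiment can be simulated from $\rho^{\ot n}$.} In \cite{CFG} this is done by a channel that prepares a substitute for the purification. For bosons, the construction and its analysis need Kashiwara--Vergne duality and a twirl over a non-compact group. We prepare nothing. View a purification as an operator $X$ with $XX^\dagger=\rho^{\ot n}$. The POVM elements of the experiment commute with right multiplication by Gaussian unitaries, and a map on an algebra that commutes with right multiplications is a left multiplication. Left multiplications are operators on the original system (Theorem~\ref{thm:local}).

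\item \emph{The experiment is accurate, and optimally so.} Both statements reduce to estimating ratios of the integrals $v_n=\int\abs{\braket{0|\psi}}^{2n}\,\dd\psi$. In \cite{CFG} such integrals are evaluated exactly, separately for each statistics. We instead compare the infidelity $1-\abs{\braket{0|\psi}}^2$ with the weight of $\psi$ on one and two particles. The average of that weight follows from permutation symmetry, and this gives both bounds together (Proposition~\ref{prp:ratio}).
\end{enumerate}

Table~\ref{tab} compares the two proofs. We take as known only textbook facts about Gaussian states, which are stated in Section~\ref{sec:defs} and Appendix~\ref{app:gauss}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{4.6cm}@{}}
\toprule
Step & Proof in \cite{CFG} & This work\\
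\midrule
Mixed to pure, fermions & Block decomposition and random purification channel & Commutation (Theorem~\ref{thm:local})\\
Mixed to pure, bosons & Kashiwara--Vergne duality, discrete series, non-compact twirl, quasi-purification channel & The same argument\\
Pure states, fermions & Weyl dimension formula & Two-particle estimate (Proposition~\ref{prp:ratio})\\
Pure states, bosons & Harish-Chandra's formal degrees, or a Selberg integral & The same argument\\
First moments & Beam splitters, relative-error covariance bound, generaldyne stage & No separate step\\
\bottomrule
\end{tabularx}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Related work}

Before \cite{CFG}, the best upper bounds for mixed Gaussian states were of order $m^4/\eps^2$ for fermions \cite{BMEL} and $m^3/\eps^2$ for bosons \cite{BMEM}, up to logarithms and a mild energy dependence. Subsequently, West et al.\ \cite{WVGL} extended the pure-state calculation of \cite{CFG} to compact semisimple groups and implemented the fermionic measurement efficiently, and Rubin \cite{Rub} studied measurements on few copies at a time. We know of no proof of the full theorem other than that of \cite{CFG}.

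The reduction of mixed-state to pure-state tomography is due to Pelecanos, Spilecki, Tang and Wright \cite{PSTW} and uses the random purification channel \cite{TWZ}. Girardi, Mele and Lami \cite{GML} and Lowe and Tan \cite{LT} gave elementary constructions of that channel. They average over a compact group, so they do not apply to general bosonic Gaussian states.

The principle that invariant measurements do not need the purifying system appears, for the full unitary group in finite dimension, in \cite{SW,CWZ}. The remark closing Appendix~A of \cite{CFG} uses the same invariance, through Schur's lemma, to motivate quasi-purification. Our Theorem~\ref{thm:local} derives the principle from the classical commutation theorem for traces (see \cite[Chapter~V]{Tak}), of which we prove the easy case that we need.

Several other parts of the argument are borrowed. The measurement is Hayashi's \cite{Hay}, in the Gaussian form of \cite{CFG}, and its normalization is the usual completeness relation for coherent states \cite{Per}. The purification is the thermofield double \cite{TU}. The deduction of the two bounds from ratios of the $v_n$ follows \cite{CFG}, including the vacuum-weighted prior in the lower bound; that argument in turn builds on \cite{Har,SSW}. Our contribution is the use of the commutation theorem in place of purification channels, and the two-particle estimate in place of exact formulas.

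\subsection{Organization of the paper}

Section~\ref{sec:local} states the result on invariant measurements. Section~\ref{sec:gauss} gives the properties of Gaussian states that we use, and Section~\ref{sec:tomo} presents the protocol and the two bounds. Section~\ref{sec:disc} contains open questions. Appendices~\ref{app:local}, \ref{app:gauss} and \ref{app:tomo} contain the proofs for Sections~\ref{sec:local}, \ref{sec:gauss} and \ref{sec:tomo}, respectively.

\section{Result: Invariant measurements do not need the purifying system}\label{sec:local}

Let $\cK$ be a separable Hilbert space, and let $\HS(\cK)\cong\cK\ot\overline{\cK}$ be the Hilbert space of Hilbert--Schmidt operators, with $\langle X,Y\rangle=\tr[X^\dagger Y]$. A unit vector $X\in\HS(\cK)$ is a purification of the state $XX^\dagger$. Operators on the original system act by left multiplication, and operators on the purifying system act by right multiplication.

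For a group $G$ of unitaries on $\cK$, let $\cA=G''$ be the set of bounded operators that commute with every bounded operator commuting with $G$. It is a $*$-algebra containing $G$, and it is closed under strong limits and under taking spectral projections.

\begin{thm}[Removing the purifying system]\label{thm:local}
Suppose that $\cA=G''$ contains finite-rank projections $Q_1\le Q_2\le\cdots$ converging strongly to $I$. Let $B\mapsto M_B$ be a POVM on the Hilbert space $\HS(\cK)$ whose elements commute with $X\mapsto XU$ for all $U\in G$. Then there is a POVM $B\mapsto E_B$ on $\cK$, with the same outcomes, such that
\[
\tr[E_B\,XX^\dagger]=\langle X,M_BX\rangle\qquad\text{for all }X\in\cA\cap\HS(\cK).
\]
\end{thm}

In finite dimension the reason is immediate. The compression $\Phi_B$ of $M_B$ to the subspace $\cA$ commutes with right multiplication by $\cA$. Hence $\Phi_B(X)=\Phi_B(I)X$, and we take $E_B=\Phi_B(I)$. In general we use $Q_k$ in place of $I$ and pass to the limit. Nothing is averaged over $G$, so $G$ need not be compact.

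\section{Gaussian states and the span of their tensor powers}\label{sec:gauss}

\subsection{Gaussian states and unitaries}\label{sec:defs}

Let $\cH_m$ be the bosonic or fermionic Fock space of $m$ modes, with annihilation operators $a_j$, occupation basis $\ket x$, vacuum $\ket0$ and number operator $N=\sum_ja_j^\dagger a_j$. The group of \emph{Gaussian unitaries} is generated by the operators $e^{iH}$, where $H$ is a self-adjoint polynomial of degree at most two in the $a_j,a_j^\dagger$. Linear terms are allowed for bosons only. Conjugation by a Gaussian unitary maps each $a_i$ to a linear combination of the $a_j$, the $a_j^\dagger$ and $I$.

\emph{Gaussian states} are the Gibbs states of such Hamiltonians and their limits. By the standard normal forms \cite{Ser,Bra}, they are the states $\rho=U\tau U^\dagger$ with $U$ a Gaussian unitary and
\begin{equation}\label{eq:normal}
\sqrt\tau=\sum_x\prod_{j=1}^m t_j(x_j)\,\proj x,\qquad
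t_j(s)=\begin{cases}
(\cos\theta_j)^{1-s}(\sin\theta_j)^s,\quad 0\le\theta_j\le\pi/2&\text{(fermions)},\\
(\tanh\theta_j)^s/\cosh\theta_j,\quad \theta_j\ge0&\text{(bosons)},
\end{cases}
\end{equation}
where $0^0=1$. Let $\cG_m$ be the orbit of the vacuum under Gaussian unitaries, up to phase. For bosons it consists of all pure Gaussian states, displaced ones included. For fermions it consists of those of even parity.

\subsection{The integral formula}

Let $\cV_n$ be the closed span of $\{\psi^{\ot n}:\psi\in\cG_m\}$, and let $\Pi_n$ be the projection onto it. Write
\[
p(\psi)=\abs{\braket{0|\psi}}^2,\qquad \ell=2m+3 .
\]

\begin{lem}[Integral formula]\label{lem:integral}
There is a measure $\dd\psi$ on $\cG_m$, invariant under Gaussian unitaries, such that for every $n\ge\ell$ the number $v_n=\int p^n\,\dd\psi$ is positive and finite, and
\begin{equation}\label{eq:integral}
\int_{\cG_m}\proj\psi^{\ot n}\,\dd\psi=v_n\Pi_n .
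\end{equation}
\end{lem}

The integral is understood weakly. By monotone convergence, \eqref{eq:integral} may be traced against any bounded positive operator.

\subsection{The two-particle estimate}

Let $\cT\subseteq\cH_m$ be the two-particle sector for fermions, and the sum of the one- and two-particle sectors for bosons. Its dimension is
\[
D=\tfrac12m(m-1)\quad\text{(fermions)},\qquad D=\tfrac12m(m+3)\quad\text{(bosons)}.
\]
Let $q(\psi)$ be the squared norm of the projection of $\psi$ onto $\cT$. Clearly $q\le1-p$. For Gaussian states there is a converse.

\begin{lem}\label{lem:two}
Every $\psi\in\cG_m$ satisfies $p(1-p)\le25\,q$.
\end{lem}

This is useful because $q$ is easy to average. An excitation placed in one of $n$ copies has squared norm $1/n$ after symmetrization, and so \eqref{eq:integral} gives $\int p^{n-1}q\,\dd\psi=Dv_n/n$. Comparing this with $v_n-v_{n+1}=\int p^n(1-p)\,\dd\psi$ yields the one estimate behind both halves of the main result.

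\begin{prp}[Doubling estimate]\label{prp:ratio}
For every $k\ge\ell$ we have $v_k/v_{2k}\ge\bigl(1+\frac D{2k}\bigr)^k$. If also $k\ge50D$, then $v_k/v_{2k}\le e^{50D}$.
\end{prp}

\subsection{Gaussian purifications}

The last lemma puts Gaussian states in the setting of Theorem~\ref{thm:local}.

\begin{lem}\label{lem:purif}
One can identify $\HS(\cH_m)$ with $\cH_{2m}$ so that the following hold.
\begin{enumerate}
\item If $U$ is a Gaussian unitary on $m$ modes, then $A\mapsto UA$ and $A\mapsto AU$ are Gaussian unitaries on $2m$ modes.
\item If $\rho$ is a Gaussian state on $m$ modes, then $\sqrt\rho\in\cG_{2m}$.
\item The algebra $\{U^{\ot n}:U\text{ Gaussian}\}''$ on $\cH_m^{\ot n}$ contains $\sqrt\rho^{\,\ot n}$ for every Gaussian $\rho$. It also contains finite-rank projections increasing to $I$.
\end{enumerate}
\end{lem}

\section{Result: Sample-optimal tomography of Gaussian states}\label{sec:tomo}

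We now define the measurement, using $v_n$ and $\Pi_n$ for $2m$ modes. For a Borel set $B$ of states on $\cH_m$, consider the following operator on $\HS(\cH_m)^{\ot n}=\HS(\cH_m^{\ot n})$:
\begin{equation}\label{eq:M}
M_B=\frac1{v_n}\int_{\{A\in\cG_{2m}\,:\,AA^\dagger\in B\}}\proj A^{\ot n}\,\dd A\;+\;\mathbf 1_B(\proj0)\,(I-\Pi_n).
\end{equation}
This is a POVM by Lemma~\ref{lem:integral}. It performs the Hayashi measurement on $2m$ modes and reports the reduced state $AA^\dagger$ of the outcome. The second term only completes it outside $\cV_n$. Replacing $A$ by $AU$ changes neither $\dd A$ nor $AA^\dagger$, so Theorem~\ref{thm:local} turns $M$ into a POVM $E$ on $\cH_m^{\ot n}$. The protocol is to measure $E$ on $\rho^{\ot n}$ and return the outcome.

\begin{thm}[Gaussian tomography, upper bound]\label{thm:upper}
Let $m\ge1$, $\eps,\delta\in(0,1)$ and
\[
n=2\left\lceil\frac{250m^2+\log(\delta^{-1})}{\eps^2}\right\rceil .
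\]
For every $m$-mode bosonic or fermionic Gaussian state $\rho$, the outcome $\hat\rho$ of $E$ on $\rho^{\ot n}$ satisfies $P(\rho,\hat\rho)\le\eps$ with probability at least $1-\delta$.
\end{thm}

This uses the upper estimate in Proposition~\ref{prp:ratio}. The lower estimate shows that no protocol does better, even on pure states and even if its estimates need not be pure or Gaussian.

\begin{thm}[Gaussian tomography, lower bound]\label{thm:lower}
Fix $\gamma<1/2$ and let $0<\eps,\delta\le\gamma$. Let $m\ge1$ for bosons and $m\ge2$ for fermions. Suppose that a measurement on $n$ copies of any $\psi\in\cG_m$ returns a state within trace distance $\eps$ of $\psi$ with probability at least $1-\delta$. Then $n=\Omega((m^2+\log(\delta^{-1}))/\eps^2)$, with a constant depending only on $\gamma$.
\end{thm}

\section{Discussion and open questions}\label{sec:disc}

In this proof the factor $m^2$ is the dimension of $\cT$, the tangent space to the Gaussian orbit at the vacuum. The energy never appears, because the measure $\dd\psi$ is invariant. The only price of non-compactness is the check that one integral, $v_\ell$, is finite.

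The methods of \cite{CFG} also give results beyond the main theorem, notably exact moments of the fidelity and the purification channels themselves. We do not recover these, and we have not optimized our constants. Two questions seem natural. Does the description of $E$ as a left multiplication help to implement it efficiently for bosons? And does Theorem~\ref{thm:local} have an analogue for dilations of channels? Such an analogue could reduce the learning of Gaussian channels to that of Gaussian isometries without choosing a random dilation.

\begin{thebibliography}{WVGL26}
\small
\bibitem[BMEL25]{BMEL} L.~Bittel, A.~A.~Mele, J.~Eisert and L.~Leone. Optimal trace-distance bounds for free-fermionic states: Testing and improved tomography. \emph{PRX Quantum} 6, 030341, 2025.
\bibitem[BMEM25]{BMEM} L.~Bittel, F.~A.~Mele, J.~Eisert and A.~A.~Mele. Energy-independent tomography of Gaussian states. arXiv:2508.14979.
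\bibitem[Bra05]{Bra} S.~Bravyi. Lagrangian representation for fermionic linear optics. \emph{Quantum Inf. Comput.} 5, 216--238, 2005.
\bibitem[CFG+26]{CFG} S.~Chen, M.~Fanizza, F.~Girardi, L.~Lami, F.~A.~Mele, M.~Walter and F.~Witteveen. Optimal tomography of bosonic and fermionic Gaussian states. arXiv:2607.11847.
\bibitem[CWZ24]{CWZ} K.~Chen, Q.~Wang and Z.~Zhang. Local test for unitarily invariant properties of bipartite quantum states. arXiv:2404.04599.
\bibitem[GML25]{GML} F.~Girardi, F.~A.~Mele and L.~Lami. Random purification channel made simple. Preprint, 2025.
\bibitem[Har13]{Har} A.~W.~Harrow. The church of the symmetric subspace. arXiv:1308.6595.
\bibitem[Hay98]{Hay} M.~Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{J. Phys. A} 31, 4633, 1998.
\bibitem[HHJ+17]{HHJ} J.~Haah, A.~W.~Harrow, Z.~Ji, X.~Wu and N.~Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory} 63, 5628--5641, 2017.
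\bibitem[Hua63]{Hua} L.~K.~Hua. \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. AMS, 1963.
\bibitem[LT26]{LT} A.~Lowe and X.~Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592.
\bibitem[OW16]{OW} R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC}, 2016.
\bibitem[Per86]{Per} A.~Perelomov. \emph{Generalized Coherent States and Their Applications}. Springer, 1986.
\bibitem[PSTW25]{PSTW} A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
\bibitem[Rub26]{Rub} R.~Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428.
\bibitem[Ser17]{Ser} A.~Serafini. \emph{Quantum Continuous Variables}. CRC Press, 2017.
\bibitem[SSW25]{SSW} T.~Scharnhorst, J.~Spilecki and J.~Wright. Optimal lower bounds for quantum state tomography. Preprint, 2025.
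\bibitem[SW22]{SW} M.~Soleimanifar and J.~Wright. Testing matrix product states. \emph{SODA}, 2022.
\bibitem[Tak79]{Tak} M.~Takesaki. \emph{Theory of Operator Algebras I}. Springer, 1979.
\bibitem[TU75]{TU} Y.~Takahashi and H.~Umezawa. Thermo field dynamics. \emph{Collective Phenomena} 2, 55--80, 1975.
\bibitem[TWZ25]{TWZ} E.~Tang, J.~Wright and M.~Zhandry. Conjugate queries can help. Preprint, 2025.
\bibitem[WVGL26]{WVGL} M.~West, V.~Visnevskyi, D.~Grinko and M.~Larocca. Efficient pretty good measurements. arXiv:2612.07952.
\end{thebibliography}

\appendix

\section{Invariant measurements}\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Describe $X=\sum_i\ket i\!\bra{\xi_i}$ by its rows $\xi_i\in\cK$. Right multiplication by $Y$ acts on each row as $Y^\dagger$, and $M_B$ acts on the rows as a block matrix. By hypothesis the blocks commute with $G$, and hence with $\cA$. So $M_B$ commutes with right multiplication by all of $\cA$.

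The closed subspace $\cL=\cA\cap\HS(\cK)$ is invariant under these right multiplications and under their adjoints, which are again right multiplications by $\cA$. The compressions $\Phi_B$ of $M_B$ to $\cL$ therefore form a POVM on $\cL$ that commutes with them too.

We claim that any contraction $\Phi$ on $\cL$ commuting with right multiplication by $\cA$ is left multiplication by a unique $C\in\cA$, and that $\norm C\le1$. Put $C_k=\Phi(Q_k)\in\cL$, so that
\begin{equation}\label{eq:module}
C_kY=\Phi(Q_kY)\qquad(Y\in\cA).
\end{equation}
If $C_k\neq0$, take for $Y$ the projection onto the top eigenspace of the compact operator $C_k^\dagger C_k$. Then $\norm{C_k}\,\norm Y_2=\norm{C_kY}_2\le\norm Y_2$, so $\norm{C_k}\le1$. Taking $Y=Q_j$ gives $C_kQ_j=C_j$ for $k\ge j$. Hence $C_k$ converges strongly to a contraction $C\in\cA$ with $CQ_k=\Phi(Q_k)$ for all $k$, and these equations determine $C$. For $X\in\cL$, \eqref{eq:module} reads $CQ_kX=\Phi(Q_kX)$. Since $Q_kX\to X$ in $\HS(\cK)$, we get $CX=\Phi(X)$, which proves the claim.

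Let $E_B$ and $C_B$ be the operators that the claim assigns to $\Phi_B$ and $\sqrt{\Phi_B}$. By uniqueness, $E_B=C_B^\dagger C_B\ge0$, and $B\mapsto E_B$ is finitely additive with total $I$. If $B_i\downarrow\emptyset$, then $E_{B_i}Q_k=\Phi_{B_i}(Q_k)\to0$ for every $k$, so $E_{B_i}\to0$ strongly. Thus $E$ is a POVM. Finally, for $X\in\cL$,
\[
\langle X,M_BX\rangle=\langle X,\Phi_B(X)\rangle=\tr[X^\dagger E_BX].\qedhere
\]
\end{proof}

\section{Properties of Gaussian states}\label{app:gauss}

\subsection{The integral formula}

For bosons we use the standard coordinates on pure Gaussian states \cite{Per,Hua}. Each $\psi\in\cG_m$ is, uniquely up to phase,
\[
\psi=\Delta(Z)^{1/4}\,W(\alpha)\exp\Bigl(\tfrac12\sum_{i,j}Z_{ij}a_i^\dagger a_j^\dagger\Bigr)\ket0,\qquad \Delta(Z)=\det(I-Z^\dagger Z).
\]
Here $W(\alpha)$ is the displacement by $\alpha\in\C^m$, and $Z$ is a complex symmetric matrix with $\norm Z<1$. A Gaussian unitary acts on $\alpha$ by a volume-preserving real affine map. It acts on $Z$ by a fractional linear map that preserves the measure $\Delta(Z)^{-(m+1)}\dd Z$, where $\dd Z$ is Lebesgue measure.\footnote{If $J$ is the denominator of the fractional linear map, then $\Delta$ is multiplied by $\abs{\det J}^{-2}$, while the real Jacobian is $\abs{\det J}^{-2(m+1)}$.}

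\begin{proof}[Proof of Lemma~\ref{lem:integral}]
For fermions the Gaussian unitaries form a compact group. We let $\dd\psi$ be the image of its Haar measure, and $0<v_n<\infty$ is clear. For bosons we let $\dd\psi=\Delta^{-(m+1)}\,\dd Z\,\dd\alpha$. Since $\bra0W(\alpha)$ is a coherent state,
\[
0<p=\Delta^{1/2}\exp\bigl(-\norm\alpha^2+\operatorname{Re}\bar\alpha\tran Z\bar\alpha\bigr)\le\Delta^{1/2},
\]
and $\int p\,\dd\alpha=\pi^m$ by completeness of the coherent states. So $\int p^{2m+3}\dd\alpha\le\pi^m\Delta^{m+1}$, and for $n\ge\ell$ we get $0<v_n\le v_\ell\le\pi^m\int_{\norm Z<1}\dd Z<\infty$.

Next we show, for both statistics, that
\begin{equation}\label{eq:reproducing}
\int\braket{\phi|\psi}^n\braket{\psi|\phi'}^n\,\dd\psi=v_n\braket{\phi|\phi'}^n\qquad(\phi,\phi'\in\cG_m).
\end{equation}
The integral converges absolutely by Cauchy--Schwarz, and by invariance we may take $\phi'=\ket0$. Substitute $e^{i\theta N}\psi$ for $\psi$ and average over $\theta\in[0,2\pi]$. The factor $\braket{\psi|0}^n$ is unchanged. The Fourier series of $\bra\phi e^{i\theta N}\ket\psi$ has only nonnegative frequencies and constant term $\braket{\phi|0}\braket{0|\psi}$, so its $n$th power averages to $\braket{\phi|0}^n\braket{0|\psi}^n$. This gives \eqref{eq:reproducing}.

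It follows that $\int\abs{\braket{\psi^{\ot n}|\xi}}^2\dd\psi=v_n\norm\xi^2$ for all finite linear combinations $\xi$ of the vectors $\phi^{\ot n}$. This extends to $\xi\in\cV_n$, because along a convergent sequence of such combinations the functions $\psi\mapsto\braket{\psi^{\ot n}|\xi}$ converge both pointwise and in $L^2$. For $\xi\perp\cV_n$ that function vanishes. This proves \eqref{eq:integral}.
\end{proof}

\subsection{The two-particle estimate}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We may assume that $p>0$ and that $w=q/p\le1/25$, since otherwise the claim is trivial.

The state $\psi=U\ket0$ is annihilated by the $m$ linearly independent operators
\[
Ua_iU^\dagger=\sum_j(R_{ij}a_j+S_{ij}a_j^\dagger)+c_i .
\]
The matrix $R$ is invertible. Otherwise some nonzero operator $c+\sum_js_ja_j^\dagger$ would annihilate $\psi$. As $\braket{0|\psi}\ne0$, the vacuum component of that equation forces $c=0$, and then the one-particle component forces $s=0$. Multiplying by $R^{-1}$, we obtain a matrix $Z$ and a vector $\beta$ with
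\begin{equation}\label{eq:null}
a_i\psi=\sum_jZ_{ij}a_j^\dagger\psi+\beta_i\psi\qquad(i=1,\dots,m).
\end{equation}
Hence $\bra0a_i\ket\psi=\beta_i\braket{0|\psi}$ and $\bra0a_ja_i\ket\psi=(Z_{ij}+\beta_i\beta_j)\braket{0|\psi}$, where $\beta=0$ for fermions. Therefore
\[
w=\norm\beta^2+\tfrac12\norm{Z+\beta\beta\tran}_2^2,
\]
which gives $\norm\beta\le\sqrt w$ and $\norm Z_2\le\sqrt{2w}+w\le2\sqrt w\le2/5$.

Let $\nu^2=\sum_i\norm{a_i\psi}^2$ be the mean particle number, which is finite. For $z\in\C^m$, the canonical (anti)commutation relations and Cauchy--Schwarz give
\[
\norm[\Big]{\sum_jz_ja_j^\dagger\psi}^2=\norm z^2\pm\norm[\Big]{\sum_j\bar z_ja_j\psi}^2\le\norm z^2(1+\nu)^2 .
\]
Apply this to each row of $Z$ in \eqref{eq:null}, and use the triangle inequality in the direct sum over $i$:
\[
\nu\le\norm Z_2(1+\nu)+\norm\beta\le3\sqrt w+\tfrac25\nu .
\]
Thus $\nu\le5\sqrt w$. Since $I-\proj0\le N$, we conclude that $1-p\le\nu^2\le25q/p$.
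\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:ratio}]
Let $n\ge\ell$ and let $\xi\in\cT$ be a unit vector. Write $\xi_r\in\cH_m^{\ot n}$ for $\xi$ in copy $r$ and the vacuum in all other copies, and put $\zeta=\frac1n\sum_r\xi_r$. The $\xi_r$ are orthonormal, so $\norm\zeta^2=1/n$.

We have $\xi=K\ket0$, where $K$ is a linear combination of the $a_i^\dagger a_j^\dagger$ and, for bosons, the $a_i^\dagger$. The curve $(e^{t(K-K^\dagger)}\ket0)^{\ot n}$ lies in $\cV_n$ and has derivative $n\zeta$ at $t=0$, so $\zeta\in\cV_n$. By permutation symmetry, $\xi_1-\zeta$ is orthogonal to every $\psi^{\ot n}$. Hence $\Pi_n\xi_1=\zeta$. Take the expectation of \eqref{eq:integral} in $\xi_1$ and sum over an orthonormal basis of $\cT$:
\[
\int p^{n-1}q\,\dd\psi=\frac Dn\,v_n .
\]
By Lemma~\ref{lem:two}, $p^nq\le p^n(1-p)\le25p^{n-1}q$. Integrating gives
\[
\frac D{n+1}\,v_{n+1}\;\le\;v_n-v_{n+1}\;\le\;\frac{25D}n\,v_n .
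\]
For $k\le n<2k$, the first inequality yields $v_n/v_{n+1}\ge1+D/(2k)$. If $k\ge50D$, the second yields $v_{n+1}/v_n\ge1-25D/k\ge e^{-50D/k}$, since $1-x\ge e^{-2x}$ on $[0,\frac12]$. Multiplying over these $k$ values of $n$ proves both claims.
\end{proof}

\subsection{Gaussian purifications}

\begin{proof}[Proof of Lemma~\ref{lem:purif}]
Let $\Theta(A)=A$ for bosons and $\Theta(A)=(-1)^NA(-1)^N$ for fermions. On $\HS(\cH_m)$ define
\[
b_j(A)=a_jA,\qquad b_{m+j}(A)=\Theta(A)\,a_j^\dagger\qquad(j=1,\dots,m).
\]
Left and right multiplications commute, and for fermions $\Theta$ anticommutes with multiplication by $a_j$ or $a_j^\dagger$ on either side. So $b_1,\dots,b_{2m}$ satisfy the canonical (anti)commutation relations. They annihilate $\proj0$, and their adjoints create from it the basis $\ket x\!\bra y$, up to signs and the usual normalization. This identifies $\HS(\cH_m)$ with $\cH_{2m}$.

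\begin{enumerate}
\item It suffices to treat $U=e^{iH}$. Left multiplication by $H$ is the same polynomial in $b_1,\dots,b_m$ and their adjoints. Right multiplication by $a_j^\dagger$ is $b_{m+j}\Theta$, and right multiplication by $a_j$ is $\Theta b_{m+j}^\dagger$. For fermions, the two factors $\Theta$ in a quadratic monomial cancel up to a sign. So right multiplication by $H$ is also a Hamiltonian of the allowed form.

\item On diagonal operators, $K_j=b_{m+j}^\dagger b_j^\dagger$ acts as $A\mapsto a_j^\dagger Aa_j$, in which fermionic signs cancel. For fermions, $e^{\theta_j(K_j-K_j^\dagger)}$ therefore rotates $\proj x$ with $x_j=0$ into $\cos\theta_j\proj x+\sin\theta_j\proj{x+e_j}$. For bosons it is a two-mode squeezer, which creates from the vacuum the amplitudes $t_j(s)$ in \eqref{eq:normal}. In both cases the product of these Gaussian unitaries over $j$ maps $\proj0$ to $\sqrt\tau$. By part~1, $\sqrt\rho=U\sqrt\tau U^\dagger\in\cG_{2m}$.

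\item Let $L_j$ count the particles in mode $j$, summed over the $n$ copies. An operator commuting with all $U^{\ot n}$ commutes with $e^{i\theta L_j}=(e^{i\theta a_j^\dagger a_j})^{\ot n}$ for all $\theta$ and $j$. So the algebra contains every bounded function of $L_1,\dots,L_m$. This includes the finite-rank projections $Q_k=\mathbf 1[\sum_jL_j\le k]$. By \eqref{eq:normal} it also includes $\sqrt\tau^{\,\ot n}$, because $t_j(s_1)\cdots t_j(s_n)$ depends only on $s_1+\dots+s_n$. Conjugating by $U^{\ot n}$ gives $\sqrt\rho^{\,\ot n}$.\qedhere
\end{enumerate}
\end{proof}

\section{Tomography of Gaussian states}\label{app:tomo}

\subsection{Sample complexity upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $n=2k$. On $2m$ modes we have $D\le5m^2$ and $\ell=4m+3$, so $k\ge\max\{50D,\ell\}$.

Let $U$ be a Gaussian unitary on $m$ modes. By Lemma~\ref{lem:purif}(1), the map $A\mapsto AU$ preserves $\cG_{2m}$ and its measure, and it does not change $AA^\dagger$. So the operators \eqref{eq:M} commute with right multiplication by $U^{\ot n}$. By Lemma~\ref{lem:purif}(3), Theorem~\ref{thm:local} applies with $G=\{U^{\ot n}\}$. It provides a POVM $E$, independent of $\rho$, and we may take $X=\sqrt\rho^{\,\ot n}$ in its conclusion. This vector lies in $\cV_n$ by Lemma~\ref{lem:purif}(2), so
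\[
\tr[E_B\,\rho^{\ot n}]=\frac1{v_{2k}}\int_{AA^\dagger\in B}\abs{\langle A,\sqrt\rho\rangle}^{4k}\,\dd A .
\]
Take $B=\{\sigma:P(\rho,\sigma)>\eps\}$. On the domain of integration, $\abs{\langle A,\sqrt\rho\rangle}^2\le\norm{\sqrt\rho A}_1^2=F(\rho,AA^\dagger)^2<1-\eps^2$. By invariance of the measure and Proposition~\ref{prp:ratio}, the failure probability is at most
\[
\frac{(1-\eps^2)^k}{v_{2k}}\int\abs{\langle A,\sqrt\rho\rangle}^{2k}\,\dd A=(1-\eps^2)^k\,\frac{v_k}{v_{2k}}\le e^{-k\eps^2+250m^2}\le\delta .\qedhere
\]
\end{proof}

\subsection{Sample complexity lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All constants may depend on $\gamma$. Choose $c>2$ with $c\gamma<1$ and put $\eta=c\eps$. Then $-\log(1-\eta^2)=\bigO(\eps^2)$.

\emph{Dependence on $\delta$.} Some state in $\cG_m$ has trace distance exactly $\eta$ from the vacuum: a coherent state for bosons, and $\cos\theta\ket0+\sin\theta\,a_1^\dagger a_2^\dagger\ket0$ for fermions. Since $\eta>2\eps$, the protocol distinguishes it from the vacuum with error at most $\delta$ on either input. Hence $1-2\delta\le\sqrt{1-(1-\eta^2)^n}$, that is, $(1-\eta^2)^n\le4\delta(1-\delta)$. As $\delta\le\gamma<1/2$, this gives
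\begin{equation}\label{eq:twopoint}
n\eps^2=\Omega(\log(\delta^{-1})).
\end{equation}

\emph{Dependence on $m$.} Fix a dense sequence $(\phi_y)$ in $\cG_m$. Replace the estimate by the first $\phi_y$ at trace distance less than $\eta-\eps$ from it, or by $\phi_1$ if there is none. Since $\eta-\eps>\eps$, there is one whenever the protocol succeeds. We obtain a countable POVM $(\Lambda_y)$ whose outcome satisfies $\abs{\braket{\phi_y|\psi}}^2\ge1-\eta^2$ with probability at least $1-\delta\ge1/2$.

Draw $\psi$ from the probability measure $p^\ell\,\dd\psi/v_\ell$, and put $k=n+\ell$ and $\omega=\proj0^{\ot\ell}$. Using \eqref{eq:integral}, then $\Pi_{2k}\le\Pi_k\ot I$, and then \eqref{eq:integral} again,
\begin{align*}
\tfrac12(1-\eta^2)^k\le\Ex\abs{\braket{\phi_y|\psi}}^{2k}
&=\frac1{v_\ell}\sum_y\int\tr\bigl[(\Lambda_y\ot\omega\ot\proj{\phi_y}^{\ot k})\,\proj\psi^{\ot2k}\bigr]\,\dd\psi\\
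&=\frac{v_{2k}}{v_\ell}\sum_y\tr\bigl[(\Lambda_y\ot\omega\ot\proj{\phi_y}^{\ot k})\,\Pi_{2k}\bigr]\\
&\le\frac{v_{2k}}{v_\ell}\tr\bigl[(I\ot\omega)\,\Pi_k\bigr]=\frac{v_{2k}}{v_k}.
\end{align*}
By Proposition~\ref{prp:ratio},
\[
\log\Bigl(1+\frac D{2k}\Bigr)\le-\log(1-\eta^2)+\frac{\log2}k=\bigO\Bigl(\eps^2+\frac1k\Bigr).
\]
The right-hand side is bounded, so exponentiating gives $D=\bigO(k\eps^2+1)=\bigO(n\eps^2+m)$. Since $D\ge m(m-1)/2$, we get $n\eps^2=\Omega(m^2)$ for all $m$ above a constant. For the remaining $m$, the same bound follows from \eqref{eq:twopoint}. Averaging this bound with \eqref{eq:twopoint} completes the proof.
\end{proof}

\end{document}
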